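\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}
\allowdisplaybreaks

\title{A Short Convergence Proof for Federated\\ Learning with Communication Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning over edge networks, the global model is already out of date when it reaches the devices. The {\tt FedDelAvg} algorithm of Lin, Brinton and Michelusi compensates by mixing this model with the current local one, and their main theorem bounds the resulting optimality gap. This note gives a short, self-contained proof of that bound, with the same constants and for every learning rate $\eta<2/\beta$. Nonexpansiveness of gradient steps reduces the error of one aggregation period to two arithmetic sums. Telescoping the squared distance to the optimum then gives a bound that is linear in these errors, and one multiplication turns it into the published square-root bound. The same argument replaces the exponential dependence on the aggregation period by a polynomial one.
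\end{abstract}

\section{Introduction}
Federated learning (FL) trains a model on data that stays on edge devices, by alternating local gradient steps with averaging at a server \cite{McMahan}. If the round trip to the server lasts several steps, a device that overwrites its model with the returned average loses the work it did while waiting.

Lin, Brinton and Michelusi \cite{LBM} addressed this with {\tt FedDelAvg}, in which each device keeps a fraction $1-\alpha$ of its own model. Their Theorem~1 bounds the optimality gap in terms of the weight $\alpha$, the delay and the data dissimilarity. Our aim is to prove that theorem more simply.

\subsubsection{Related work}
Two lines of work are relevant: (i) bounds of the type proved here and (ii) the tools that we use.

\noindent\textbf{Convergence bounds with and without delay.}
Wang et al.\ \cite{Wang} treated the case of no delay by comparing each period with a restarted centralized gradient descent. They follow the \emph{reciprocal} of the optimality gap, obtain a bound subject to four conditions, and remove the conditions by contradiction. The proof in \cite{LBM} extends this scheme through five lemmas, two propositions and a further lemma quoted from \cite{Wang}. It is the only earlier proof of the theorem that we know. A bound of the same shape for stochastic gradients appears in \cite{Nickel}. Other analyses of delayed averaging concern different settings, such as strongly convex losses in hierarchical networks \cite{DFL} or other schemes for overlapping communication with computation \cite{Overlap,Loscar}.

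\noindent\textbf{Nonexpansive and inexact gradient steps.}
That a gradient step on a smooth convex function is nonexpansive follows from the classical cocoercivity inequality \cite[Theorem 2.1.5]{Nesterov}. This fact and its strongly convex version have been used to compare trajectories in stability analysis \cite{Hardt} and in local and decentralized methods \cite{Malinovsky,Guide,Larsson}. Summing squared-distance inequalities in the presence of errors is also standard, both for inexact gradient methods \cite{Schmidt} and for local gradient descent \cite{Khaled}. We claim none of these tools as new. We also keep the comparison trajectory of \cite{Wang} and the estimate of the spread of the uploaded models from \cite[Lemma 3]{LBM}. Everything we use is proved below.

\subsubsection{Outline of contributions}
After recalling the algorithm (Section II), we derive the theorem from one textbook lemma and one proposition (Section III). The main observation is that the square-root bound is a weakening of an ordinary linear bound for gradient descent with errors. This removes the reciprocal gaps, the conditional bound and the contradiction argument. Nonexpansiveness removes the exponential recursions within a period. Finally, we record the sharper bound that the proof gives and examine the degenerate case of a single period (Section IV).

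\section{{\tt FedDelAvg}: Model and Algorithm}
This section fixes the setting, which is that of \cite{LBM}.

\subsection{Edge Network Model}
A server communicates with devices $i=1,\dots,N$. Time is counted in local gradient steps. The devices upload their models every $\tau\ge1$ steps and receive the average $\Delta$ steps later, where $0\le\Delta\le\tau$. Training lasts $K$ periods, that is, $T=K\tau$ steps.

\subsection{Machine Learning Model}
Device $i$ has a loss $F_i:\mathbb R^m\to\mathbb R$ and a weight $\rho_i\ge0$, with $\sum_i\rho_i=1$. The global loss $F=\sum_i\rho_iF_i$ has a minimizer $\bw^*$, and we write $F^*=F(\bw^*)$.

\begin{assumption}\label{as1}
Each $F_i$ is convex, differentiable and $L$-Lipschitz, and $\nabla F_i$ is $\beta$-Lipschitz.
\end{assumption}

The same then holds for $F$, and all gradients have norm at most $L$. We take $\beta>0$, since otherwise $F$ is constant.

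\begin{assumption}\label{as2}
$\|\nabla F_i(\bw)-\nabla F(\bw)\|\le\delta_i$ for all $i$ and $\bw$.
\end{assumption}

Put $\delta=\sum_i\rho_i\delta_i$. Throughout, both assumptions are in force and the learning rate satisfies $0<\eta<2/\beta$. We write
\begin{gather*}
G_i\bw=\bw-\eta\nabla F_i(\bw),\qquad G\bw=\bw-\eta\nabla F(\bw),\\
\gamma=\eta(1-\eta\beta/2)>0.
\end{gather*}

\subsection{FedDelAvg Algorithm}
The local models $\bw_i(t)$ start from a common point at time $-\Delta$, and $\bw(t)=\sum_i\rho_i\bw_i(t)$ is their average. They follow $\bw_i(t)=G_i\bw_i(t-1)$, except at the times $t=k\tau$, when
\[
\bw_i(t)=\alpha\bw(t-\Delta)+(1-\alpha)G_i\bw_i(t-1).
\]
Here $\alpha\in[0,1]$. If $\Delta=0$, the average on the right is taken over the freshly updated models, as in \cite{McMahan}; synchronization then leaves the average unchanged.

It is convenient to describe one period at a time. Let $\bx_{i,k}$ be the model that device $i$ uploads at time $k\tau-\Delta$, and let
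\[
\bx_k=\sum_i\rho_i\bx_{i,k}=\bw(k\tau-\Delta),\qquad \bx_{i,0}=\bx_0 .
\]
Device $i$ passes from $\bx_{i,k}$ to $\bx_{i,k+1}$ by (i) $\Delta$ applications of $G_i$, (ii) the synchronization $\bu\mapsto\alpha\bx_k+(1-\alpha)\bu$, and (iii) $\tau-\Delta$ more applications of $G_i$. The output $\bw^K$ minimizes $F$ over $\mathcal W=\{\bx_0,\dots,\bx_{K-1}\}$.

\section{Convergence Analysis of {\tt FedDelAvg}}
The bound involves a constant $\phi$, which \cite{LBM} defines in its appendix (Proposition~2 and its proof).

\begin{definition}
Let $R=\max_{0\le k\le K-1}\|\bx_k-\bw^*\|$ and $\phi=(1-\eta\beta/2)/R^2$, with $1/\phi=0$ if $R=0$.
\end{definition}

\subsection{Optimality Gap}

\begin{theorem}[{\cite[Theorem 1]{LBM}}]\label{thm}
Let Assumptions \ref{as1} and \ref{as2} hold and let $0<\eta<2/\beta$. For every $K\ge2$,
\begin{align}
&F(\bw^K)-F^*\nonumber\\
&\le\frac1{2\eta\phi T}+\sqrt{\frac1{4\eta^2\phi^2T^2}+\frac{L\Psi(\alpha)}{\eta\phi T}}+L\psi(\alpha,K),\label{main}
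\end{align}
where $\Psi(\alpha)=\sum_{k=1}^K\psi(\alpha,k)$ and
\begin{align*}
\psi(\alpha,k)&=(1-\alpha)\epsilon^{(k)}[(1+\eta\beta)^\tau-1]+(1-\alpha)h(\tau)\\
&\quad+\alpha h(\tau-\Delta)+\alpha\eta\Delta L(1+\eta\beta)^{\tau-\Delta},\\
h(n)&=\frac\delta\beta[(1+\eta\beta)^n-1]-\eta\delta n,\\
\epsilon^{(k)}&=2\eta L(\tau-\alpha\Delta)\sum_{j=0}^{k-1}(1-\alpha)^j .
\end{align*}
For $K=1$ the bound holds once $\bx_1$ is added to $\mathcal W$.
\end{theorem}

The proviso for $K=1$ is absent from \cite{LBM}, but the statement is false without it (Section IV). For $\alpha>0$, summing geometric series gives the closed forms printed in \cite{LBM}:
\begin{align*}
\epsilon^{(k)}&=[1-(1-\alpha)^k]\,2\eta L(\tau/\alpha-\Delta),\\
\Psi(\alpha)&=K\psi(\alpha,\infty)-[(1+\eta\beta)^\tau-1]\tfrac{(1-\alpha)^2}{\alpha}\epsilon^{(K)}.
\end{align*}

\subsection{Proof of Theorem \ref{thm}}
We state the two ingredients and explain how they fit together. Appendix A contains the complete proofs. The first ingredient collects standard facts about gradient steps.

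\begin{lemma}\label{lem}
For all $\bu,\bv\in\mathbb R^m$ we have $F(G\bu)\le F(\bu)$ and
\begin{gather}
\|G_i\bu-G\bv\|\le\|\bu-\bv\|+\eta\delta_i,\label{drift}\\
2\gamma\tau[F(G^\tau\bu)-F^*]\le\|\bu-\bw^*\|^2-\|G^\tau\bu-\bw^*\|^2.\label{progress}
\end{gather}
\end{lemma}

By \eqref{drift}, a device drifts from centralized gradient descent at most linearly in time. Adding up the drift over one period gives the second ingredient.

\begin{proposition}\label{prop}
For $0\le k<K$,
\[
\|\bx_{k+1}-G^\tau\bx_k\|\le\psi(\alpha,k).
\]
\end{proposition}

Thus the server's models follow the iteration $\bx\mapsto G^\tau\bx$ with errors at most $\psi(\alpha,k)$. Let $g$ be the smallest gap $F(G^\tau\bx_k)-F^*$ with $k\le K-2$, and let $a=1/(\eta\phi T)$. Telescoping \eqref{progress} gives the linear bound
\[
g\le a+\frac{R\Psi(\alpha)}{\gamma T}.
\]
Since also $g\le LR$, multiplying by $g$ gives $g^2\le ag+aL\Psi(\alpha)$. The larger root of this quadratic is exactly the sum of the first two terms of \eqref{main}. The third term is the cost of passing from $G^\tau\bx_k$ to $\bx_{k+1}$.

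\section{Evaluation of the Bound}
The two remarks in this section are not needed for the proof.

\noindent\textbf{A sharper form.}
The proof of Proposition~\ref{prop} bounds the error of period $k$ by the quantity $e_k\le\psi(\alpha,k)$ in \eqref{ek}, which is quadratic in $\tau$ and $\Delta$. The proof of Theorem~\ref{thm} applies to any nondecreasing sequence of error bounds. Hence, for $K\ge2$,
\[
F(\bw^K)-F^*\le\min\Big\{LR,\ \frac{R^2+R\sum_{k=1}^Ke_k}{\gamma T}\Big\}+Le_K .
\]
For example, if $\alpha=1$, $\Delta=0$, $\eta\beta=1$ and $\tau=10$, then $e_k=45\eta\delta$, whereas $\psi(\alpha,k)=1013\eta\delta$.

\noindent\textbf{The candidate set.}
The argument in \cite{LBM} ends with a minimum over models up to $\bx_{K+1}$, although $\mathcal W$ stops at $\bx_{K-1}$. Our proof needs no extra candidates when $K\ge2$. When $K=1$, the set $\mathcal W$ contains only the initial point, and \eqref{main} can fail. Take one device with $F(w)=\sqrt{1+w^2}$ and initial point $1$, and let $L=\beta=\eta=\alpha=1$, $\delta=\Delta=0$ and $\tau=5$. Then $\psi=0$ and $\phi=1/2$, so the right side of \eqref{main} is $2/5$. The left side is $\sqrt2-1>2/5$.

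\section{Conclusion}
The convergence bound for {\tt FedDelAvg} follows from viewing each period as $\tau$ centralized gradient steps plus an error. Nonexpansiveness bounds that error, and a telescoping sum bounds its accumulated effect. The exponentials and the square root in the published formula enter only when these two estimates are weakened to match it.

\begin{thebibliography}{99}
\bibitem{McMahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{LBM} F.~P.-C. Lin, C.~G. Brinton, and N.~Michelusi, ``Federated learning with communication delay in edge networks,'' in \emph{Proc. IEEE GLOBECOM}, 2020, arXiv:2008.09323.
\bibitem{Wang} S.~Wang, T.~Tuor, T.~Salonidis, K.~K. Leung, C.~Makaya, T.~He, and K.~Chan, ``Adaptive federated learning in resource constrained edge computing systems,'' \emph{IEEE J. Sel. Areas Commun.}, 2019, arXiv:1804.05271.
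\bibitem{Nickel} D.~Nickel, F.~P.-C. Lin, S.~Hosseinalipour, N.~Michelusi, and C.~G. Brinton, ``Resource-efficient and delay-aware federated learning design under edge heterogeneity,'' arXiv:2112.13926.
\bibitem{DFL} F.~P.-C. Lin, S.~Hosseinalipour, N.~Michelusi, and C.~G. Brinton, ``Delay-aware hierarchical federated learning,'' arXiv:2303.12414.
\bibitem{Overlap} J.~Wang, H.~Liang, and G.~Joshi, ``Overlap Local-SGD: An algorithmic approach to hide communication delays in distributed SGD,'' arXiv:2002.09539.
\bibitem{Loscar} Y.~Maziane, A.~Mahran, A.~Maranjyan, and P.~Richt\'arik, ``LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging,'' arXiv:2605.20866.
\bibitem{Nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Hardt} M.~Hardt, B.~Recht, and Y.~Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{Proc. ICML}, 2016.
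\bibitem{Malinovsky} G.~Malinovsky, D.~Kovalev, E.~Gasanov, L.~Condat, and P.~Richt\'arik, ``From local SGD to local fixed-point methods for federated learning,'' in \emph{Proc. ICML}, 2020, arXiv:2004.01442.
\bibitem{Guide} J.~Wang \emph{et al.}, ``A field guide to federated optimization,'' arXiv:2107.06917.
\bibitem{Larsson} E.~G. Larsson and N.~Michelusi, ``Unified analysis of decentralized gradient descent: A contraction mapping framework,'' arXiv:2503.14353.
\bibitem{Schmidt} M.~Schmidt, N.~Le~Roux, and F.~Bach, ``Convergence rates of inexact proximal-gradient methods for convex optimization,'' in \emph{Proc. NIPS}, 2011.
\bibitem{Khaled} A.~Khaled, K.~Mishchenko, and P.~Richt\'arik, ``First analysis of local GD on heterogeneous data,'' arXiv:1909.04715.
\end{thebibliography}

\appendices
\section{}

\subsection{Proof of Lemma \ref{lem}}
\begin{proof}
This is the textbook argument \cite{Nesterov}. Let $f$ be $F$ or one of the $F_i$. Convexity and smoothness give, for every $\bz$,
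\begin{align*}
&f(\bv)+\langle\nabla f(\bv),\bz-\bv\rangle\le f(\bz)\\
&\qquad\le f(\bu)+\langle\nabla f(\bu),\bz-\bu\rangle+\tfrac\beta2\|\bz-\bu\|^2 .
\end{align*}
With $f=F$ and $\bz=G\bu$, the second inequality reads $F(G\bu)\le F(\bu)-\gamma\|\nabla F(\bu)\|^2$, which proves the first claim.

Now put $\bd=\nabla f(\bu)-\nabla f(\bv)$. The choice $\bz=\bu-\bd/\beta$ gives
\[
\|\bd\|^2/(2\beta)\le f(\bu)-f(\bv)-\langle\nabla f(\bv),\bu-\bv\rangle .
\]
Adding the same inequality with $\bu$ and $\bv$ exchanged yields $\|\bd\|^2\le\beta\langle\bd,\bu-\bv\rangle$. Hence
\begin{equation}\label{coco}
\|\bu-\bv-\eta\bd\|^2\le\|\bu-\bv\|^2-2\gamma\langle\bd,\bu-\bv\rangle .
\end{equation}
The inner product is nonnegative, so $\|G_i\bu-G_i\bv\|\le\|\bu-\bv\|$. Together with $\|G_i\bv-G\bv\|\le\eta\delta_i$, this proves \eqref{drift}.

For $f=F$ and $\bv=\bw^*$, the inner product in \eqref{coco} is at least $F(\bu)-F^*$ by convexity. Apply this at $\bu,G\bu,\dots,G^{\tau-1}\bu$ and add. Each of these points has loss at least $F(G^\tau\bu)$, which proves \eqref{progress}.
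\end{proof}

\subsection{Proof of Proposition \ref{prop}}
\begin{proof}
Let $\bu_{i,0},\dots,\bu_{i,\tau-1}$ be the points at which device $i$ evaluates its gradient in period $k$. Synchronization scales the first $\Delta$ steps by $1-\alpha$. So, with $\lambda_s=1-\alpha$ for $s<\Delta$ and $\lambda_s=1$ for $s\ge\Delta$,
\begin{equation}\label{period}
\bx_{i,k+1}=\alpha\bx_k+(1-\alpha)\bx_{i,k}-\eta\sum_{s=0}^{\tau-1}\lambda_s\nabla F_i(\bu_{i,s}).
\end{equation}
The last term has norm at most $\eta L(\tau-\alpha\Delta)$. Subtracting from \eqref{period} its weighted average over $i$ therefore gives
\[
\|\bx_{i,k+1}-\bx_{k+1}\|\le(1-\alpha)\|\bx_{i,k}-\bx_k\|+2\eta L(\tau-\alpha\Delta).
\]
Since $\bx_{i,0}=\bx_0$, it follows that $\|\bx_{i,k}-\bx_k\|\le\epsilon^{(k)}$ for all $k$.

Put $\bc_s=G^s\bx_k$, and note that $\|\bx_k-\bc_\Delta\|\le\eta L\Delta$. The distance from device $i$ to this trajectory is initially at most $\epsilon^{(k)}$. By \eqref{drift}, each step adds at most $\eta\delta_i$ to it. Synchronization turns a distance $D$ into at most $(1-\alpha)D+\alpha\eta L\Delta$. Hence
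\begin{align}
\lambda_s\|\bu_{i,s}-\bc_s\|&\le(1-\alpha)(\epsilon^{(k)}+s\eta\delta_i)\nonumber\\
&\quad+\alpha\big(\eta L\Delta+(s-\Delta)\eta\delta_i\big)\mathbf 1_{\{s\ge\Delta\}}.\label{local}
\end{align}
Average \eqref{period} over $i$ and subtract $\bc_\tau=\bx_k-\eta\sum_{s<\tau}\nabla F(\bc_s)$:
\begin{align*}
\bx_{k+1}-\bc_\tau&=\alpha(\bx_k-\bc_\Delta)\\
&\quad-\eta\sum_{i,s}\rho_i\lambda_s[\nabla F_i(\bu_{i,s})-\nabla F_i(\bc_s)].
\end{align*}
By smoothness and \eqref{local}, this vector has norm at most
\begin{align}
e_k&\triangleq\alpha\eta L\Delta+(1-\alpha)\eta\beta\Big[\tau\epsilon^{(k)}+\eta\delta\tbinom\tau2\Big]\nonumber\\
&\quad+\alpha\eta\beta\Big[(\tau-\Delta)\eta L\Delta+\eta\delta\tbinom{\tau-\Delta}2\Big].\label{ek}
\end{align}
The binomial theorem gives $1+n\eta\beta\le(1+\eta\beta)^n$ and $\eta^2\beta\delta\binom n2\le h(n)$. Taking $n=\tau$ and $n=\tau-\Delta$ shows that $e_k\le\psi(\alpha,k)$.
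\end{proof}

\subsection{Proof of Theorem \ref{thm}}
\begin{proof}
Write $\psi_k=\psi(\alpha,k)$, which is nondecreasing in $k$, and $\Psi=\Psi(\alpha)$. Put
\[
\by_k=G^\tau\bx_k,\quad r_k=\|\bx_k-\bw^*\|,\quad a=\frac{R^2}{\gamma T}=\frac1{\eta\phi T}.
\]
Let $K\ge2$ and $g=\min_{0\le k\le K-2}F(\by_k)-F^*$. For $k\le K-2$ we have $r_{k+1}\le R$. Expanding the square around $\bx_{k+1}$ and using Proposition~\ref{prop} gives $\|\by_k-\bw^*\|^2\ge r_{k+1}^2-2R\psi_k$. So \eqref{progress} implies
\[
2\gamma\tau g\le r_k^2-r_{k+1}^2+2R\psi_k .
\]
Average this over $k=0,\dots,K-2$. The mean of these $\psi_k$ is at most $\Psi/K$ by monotonicity, and $2(K-1)\ge K$. Thus
\[
g\le\frac{R^2}{2\gamma\tau(K-1)}+\frac{R\Psi}{\gamma\tau K}\le a+\frac{R\Psi}{\gamma T}.
\]
Also $0\le g\le F(\bx_0)-F^*\le LR$, because $F(\by_0)\le F(\bx_0)$. Multiplying by $g$ therefore gives $g^2\le ag+aL\Psi$, so
\[
g\le\frac a2+\sqrt{\frac{a^2}4+aL\Psi}.
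\]
Choose $k$ attaining $g$. Then $\bx_{k+1}\in\mathcal W$, and Proposition~\ref{prop} gives
\[
F(\bw^K)\le F(\bx_{k+1})\le F(\by_k)+L\psi_k\le F^*+g+L\psi_K .
\]
This is \eqref{main}.

If $K=1$, then \eqref{progress} and Proposition~\ref{prop} give directly $F(\bx_1)-F^*\le a/2+L\psi_0$, which is at most the right side of \eqref{main}.
\end{proof}

\end{document}
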